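# Sample Complexity of Gray-Box Markov Decision Processes as a Function of Their Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a gray-box Markov decision process (MDP) knows the topology but not the probabilities. Existing minimax lower bounds use specially built topologies, so they do not say how many samples a given topology requires. We study this question for all acyclic topologies in which every action may fail, and show that three counts $\alpha\le\beta\le k$ govern the answer. With a simulator, estimating the optimal value takes $\alpha/\varepsilon^2$ samples, and synthesizing an $\varepsilon$-optimal strategy takes $\beta/\varepsilon^2$. Here $\alpha$ and $\beta$ measure the largest bandit and the largest contextual bandit inside the topology. With runs from the initial state, both tasks take $k/\varepsilon^2$, where $k$ counts all choices. The bounds match up to a polynomial in the horizon and a power of a logarithm, whose exponent is proportional to the number of alternations between choice and chance. For estimation from runs, this exponent is necessary.

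## 1 Introduction

A person who must pick one of many projects does not plan all of them in detail. They probe a few situations for each, commit to one project, and work out only that one. Most of the available decisions are never examined. Model-based reinforcement learning (RL) proceeds differently: it keeps a confidence interval for every transition and samples until the intervals settle the matter.

Baier, Dubslaff, Wienhöft and Kiebel [4] studied agents that cannot afford this. Their agents know the topology of the MDP and save samples by *action scoping*, that is, by discarding actions early. In their experiments, the benefit varied considerably between models, and it came without a guarantee of near-optimality. They also proposed an existential form of statistical model checking (SMC), which asks only whether a good strategy exists. This raises a basic question. On which topologies can an agent ignore most of the model and still succeed, whatever the probabilities are?

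In this paper, we answer the question in terms of three combinatorial parameters. Up to the factors in Theorem 1, the minimax cost of accuracy $\varepsilon$ is as follows.

| access | estimate the optimal value | synthesize a strategy |
|---|---|---|
| simulator | $\alpha/\varepsilon^2$ | $\beta/\varepsilon^2$ |
| runs | $k/\varepsilon^2$ | $k/\varepsilon^2$ |

The parameter $\beta$ can be as small as $O(\sqrt k)$, and $\alpha$ can stay constant as $k$ grows. Our contributions are:

- the parameters and the resulting characterization (Section 3);
- a scoping algorithm with a worst-case guarantee and matching lower bounds, together with a proof that interval MDPs cannot certify its output at this cost (Section 4);
- a lower bound showing that, with runs and few alternations, no topology in which actions may fail permits substantial savings, even for the existential question (Section 5).

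**Related work.** Gray-box SMC [1] and its refinements [14,17] build confidence sets for transitions, and [17] uses the topology to reduce their cost. Minimax rates are known for simulators [3] and for runs [6,22], but they are worst-case over topologies. Threshold objectives are studied in [16]. Estimating a value can be cheaper than learning a strategy in linear contextual bandits [12].

Closest to our work is the *spanning capacity* of Jia et al. [9], which counts what a class of strategies can reach in a deterministic MDP. It characterizes agnostic learning with a simulator, but not with runs; see also [13,23]. Our $\alpha$ is its analogue for a fixed topology. In those works the strategies are restricted and the transitions are arbitrary, while here it is the other way round.

Our algorithm combines sparse sampling [11,8], common random numbers [18] and multilevel Monte Carlo [7], which has been applied to nested expectations before [20]. The new step is to bound its cost by the topology when paths merge. Our lower bound for runs builds on moment matching [15,5,21]. The new step there is to nest it through choice and chance nodes against adaptive agents.

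**Supplements.** All proofs are in the appendix.

## 2 Preliminaries

We write $\log$ for the binary logarithm. Constants are absolute unless stated otherwise.

**Topologies.** A *topology* $\mathcal G$ consists of a finite set of states, an initial state $\imath$, and two goal states $\top$ (reward 1) and $\bot$ (reward 0). Every other state $s$ has a nonempty finite set $\mathit{Act}(s)$ of actions. Each *pair* $(s,a)$ has a successor set $\mathit{Post}(s,a)$ that contains a state other than $\bot$.

States and pairs are the *nodes* of a graph, with edges from each state to its pairs and from each pair to its successors. We assume that this graph is acyclic and that all non-goal states are reachable from $\imath$. The *horizon* $H$ is the largest number of pairs on a path. We call $\mathcal G$ *fallible* if $\bot$ is a successor of every pair.

An *instantiation* gives each pair a distribution on its successors. The *value* $V(v)$ of a node is the maximal probability of reaching $\top$ from it.

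**Tasks and sampling access.** *Estimation* asks for a number within $\varepsilon$ of $V(\imath)$. It decides the existential question up to an indifference region. *Synthesis* asks for a strategy that reaches $\top$ from $\imath$ with probability at least $V(\imath)-\varepsilon$.

With a *simulator*, one sample is a successor of any chosen pair. With *runs*, one sample is a whole path from $\imath$, along which the agent picks the actions.

The *sample complexity* of a task on $\mathcal G$ is the least $N$ such that some adaptive, randomized agent with at most $N$ samples succeeds with probability at least $9/10$ on every instantiation. We allow transition probabilities to be zero. By continuity, requiring them to be positive gives the same $N$. No lower bound on them is given to the agent.

## 3 Parameters of a topology

### 3.1 Counting choices

A *decision state* has at least two actions, and its pairs are called *choices*. For a set $U$ of states, let $\mathrm{ch}(U)$ be the number of choices at states of $U$. Let $k$ be the total number of choices. We assume $k\ge2$.

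For a deterministic memoryless strategy $\sigma$, let $\mathrm{Reach}_\sigma$ contain the states reachable from $\imath$ using the actions of $\sigma$ and arbitrary successors. Dually, a *resolution* $\tau$ fixes one successor of each pair. Let $\mathrm{Reach}_\tau(U)$ contain $U$ and the states reachable from it using arbitrary actions and the successors fixed by $\tau$. Define

$$\alpha=\max_\tau\ \mathrm{ch}\big(\mathrm{Reach}_\tau(\{\imath\})\big),\qquad \beta=\max_{\sigma,\tau}\ \mathrm{ch}\big(\mathrm{Reach}_\tau(\mathrm{Reach}_\sigma)\big).$$

In $\alpha$, only the agent branches, as in a bandit. In $\beta$, chance branches first and the agent afterwards, as in a contextual bandit.

**Lemma 1.** $2\le\alpha\le\beta\le k\le\alpha\beta$.

**Alternation.** A *phase assignment* is a map $\varphi$ from the non-goal nodes to $\{1,\dots,r\}$ that does not decrease along edges and gives each phase one of two kinds.

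- In a *choice phase*, every pair has exactly one successor other than $\bot$.
- In a *chance phase*, every state has exactly one action.

Goal states get phase $r+1$. We fix an assignment with the least $r$. Numbering nodes by their longest distance from $\imath$ shows that $r\le2H$.

**Example.** Let $\imath$ have $A\ge2$ actions, each leading to $\bot$ or to $K$ states of its own. Each of these states has two actions with successors $\top$ and $\bot$. Then $r\le3$ and

$$\alpha=3A,\qquad \beta=3A+2K-2,\qquad k=A+2AK.$$

By contrast, $\beta=k$ whenever all actions of a state share the same successors.

### 3.2 The characterization

**Theorem 1.** *There is a constant $C$ such that the following holds for every fallible topology. Put $F_x=H^C(2r\log(Hx/\varepsilon))^{Cr}$. The sample complexity lies between $x/(F_x\varepsilon^2)$ and $xF_x/\varepsilon^2$, where*

1. *$x=\alpha$ for estimation with a simulator, if $\varepsilon\le1/40$;*
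2. *$x=\beta$ for synthesis with a simulator, if $\varepsilon\le1/40$;*
3. *$x=k$ for both tasks with runs, if $\varepsilon\le(2r\log k)^{-Cr}$.*

This follows from Theorems 2–4 below and from $k\le\beta^2$. We have $F_x=x^{o(1)}$ when $H=x^{o(1)}$, $r=o(\log x/\log\log x)$ and $1/\varepsilon\le x^{O(1)}$.

For arbitrary $r$, Theorems 3 and 4 still determine the cost of synthesis up to a square. Under either access it lies between $\beta/\varepsilon^2$ and $\beta^2/\varepsilon^2$, up to a polynomial in $H$ and $\log(\beta/\varepsilon)$.

## 4 Learning with a simulator

### 4.1 Multilevel estimates

To evaluate a random successor, we evaluate many successors coarsely and a few precisely. Fix $\varepsilon,\delta\in(0,1/2]$ and a number $w\ge\alpha$. For a large constant $C_0$, put

$$J=\lceil\log(2H/\varepsilon)\rceil,\qquad B=\lceil C_0r^3J^2\log(Hw/(\varepsilon\delta))\rceil .$$

For each pair $e$, let $X(e,1),X(e,2),\dots$ be independent samples of its successor. An entry of this table is drawn when first needed and then stored.

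For a node $v$ in a chance phase, start at $v$ and move from each pair $e$ to $X(e,c)$. Let $\mathrm{exit}(v,c)$ be the first node of a later phase on this path.

Put $E_0(v)=0$ for all nodes. For $1\le j\le J$, define $E_j(v)$ recursively.

- For a goal state, $E_j(v)=V(v)$.
- For a state $s$ in a choice phase, $E_j(s)=\max_aE_j(s,a)$.
- For a pair $e$ in a choice phase with successor $x\ne\bot$, $E_j(e)=\hat p_j(e)E_j(x)$. Here $\hat p_j(e)$ is the fraction of $c\le H^2B4^j$ with $X(e,c)=x$.
- For a node $v$ in a chance phase, $E_j(v)$ is the following sum, clipped to $[0,1]$:

$$\sum_{i=1}^j\ \frac1{B4^{j-i}}\sum_{c=1}^{B4^{j-i}}\Big(E_i(\mathrm{exit}(v,c))-E_{i-1}(\mathrm{exit}(v,c))\Big).\tag{1}$$

### 4.2 Action scoping

**Algorithm 1.** Take $w=k$ and process the non-goal states $s$ in topological order.

1. Suppose $s$ is a decision state that is reachable from $\imath$ through the actions fixed so far. Evaluate $E_J(s,a)$ for all $a$, and fix a maximizing action as $\sigma(s)$.
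2. Otherwise, fix any action without sampling.

**Theorem 2.** *On every topology, fallible or not, Algorithm 1 returns an $\varepsilon$-optimal strategy with probability at least $1-\delta$. It always uses at most*

$$\beta H^5\varepsilon^{-2}\big(r\log(Hk/(\varepsilon\delta))\big)^{O(r)}$$

*samples. With $w=\alpha$, the number $E_J(\imath)$ solves estimation with probability at least $1-\delta$. Its cost obeys the same bound with both $\beta$ and $k$ replaced by $\alpha$.*

The proof covers the table entries that are read by a small family of resolutions. Conversely, the bandits counted by $\alpha$ and $\beta$ can be realized by instantiations.

**Theorem 3.** *Let $\mathcal G$ be fallible and $\varepsilon\le1/40$. With a simulator, estimation needs $\Omega(\alpha/(H\varepsilon^2))$ samples and synthesis needs $\Omega(\beta/(H^2\varepsilon^2))$ samples.*

Algorithm 1 discards actions whose consequences it has mostly never sampled. An interval MDP cannot close its bounds at this cost.

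**Proposition 1.** *Every fallible topology has an instantiation with the following property. After any $k/(2H)$ or fewer simulator samples, consider an interval MDP that contains the true MDP and leaves unsampled pairs unconstrained. Its upper value bound at $\imath$ is at least $V(\imath)+1/4$.*

Take $A=K$ in the example, and a small constant $\varepsilon$. Closing the interval bounds then takes $\Omega(A^2)$ samples under every sampling rule, whereas Algorithm 1 takes $A(\log A)^{O(1)}$.

## 5 Learning from runs

Algorithm 1 returns many times to a few sampled states. A run cannot be steered back through a chance branching, and this removes almost all of the savings.

**Theorem 4.** *There is a constant $C$ such that, on every fallible topology and for every $\varepsilon\le(2r\log k)^{-Cr}$, both estimation and synthesis need at least*

$$\frac{k}{H\,(2r\log k)^{Cr}\,\varepsilon^2}$$

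*runs. On every topology and for every $\varepsilon\le1/2$, both can be solved with $k(H\log(k/\varepsilon))^C/\varepsilon^2$ runs.*

The usual method of hiding one good strategy does not suffice. That strategy may visit many states, and finding one of them can give it away. We instead build two priors with different values that are almost perfectly indistinguishable below a certain number of runs. Each choice or chance node multiplies this number by nearly its degree.

The logarithmic loss has the right form.

**Proposition 2.** *Fix an integer $h\ge1$ and $c>0$. There are fallible topologies with $r\le2h$, $H=h+1$ and $k\to\infty$ on which estimation with $\varepsilon=(\log k)^{-c}$ takes at most $k\varepsilon^{-2}(\log k)^{1-h+o(1)}$ runs.*

## 6 Concluding remarks

On fallible topologies with short horizon and few alternations, the sampling access decides whether most of the model can be ignored. With a simulator, the only obstruction to cheap synthesis is a large contextual bandit, and early commitment attains the optimum. With runs, the worst-case cost is nearly proportional to the number of choices. Large savings there must come from favorable probabilities.

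Our characterization is not tight when $r$ is of order $\log k$ or larger. On the tree that alternates binary choice and binary chance, we leave a gap between $\sqrt k$ and $k$. We also do not know whether the dependence on $r$ in Theorem 2 is necessary. Cyclic topologies, lower bounds without fallibility, and a known constant lower bound on the probabilities remain to be treated.

## A Appendix

Throughout, *distance* means total variation distance. The *view* of an agent consists of its observations and its own random bits.

### A.1 Relations between the parameters

*Proof of Lemma 1.* Every non-goal state is reachable under some resolution, and $\imath\in\mathrm{Reach}_\sigma$. This gives all but the last inequality.

Take a spanning out-tree of the non-goal nodes, rooted at $\imath$. Define three numbers at each node from those of its children $u$, with empty sums and maxima equal to $0$. At a pair $v$, put

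$$k_v=\sum k_u,\qquad a_v=\max a_u,\qquad b_v=\sum b_u.$$

At a state $v$ with $m$ choices, put

$$k_v=m+\sum k_u,\qquad a_v=m+\sum a_u,\qquad b_v=\mathbf 1[m>0]+\max b_u.$$

By induction, $k_v\le a_vb_v$. The maximizing children at pairs extend to a resolution, so $a_\imath\le\alpha$. Those at states define a strategy that reaches at least $b_\imath$ decision states, so $b_\imath\le\beta$. Finally, $k_\imath=k$. ∎

Under a resolution, paths branch only at decision states. Every pair reachable from a node $v$ therefore lies on an unbranched stretch of at most $H$ pairs that starts at $v$ or at a reachable choice. Moreover, changing the resolution only at proper ancestors of $v$ makes $v$ reachable from $\imath$. Hence:

**(∗)** Under any resolution, at most $H(\alpha+1)$ pairs are reachable from a single node. At most $H\beta$ pairs are reachable from the choices at states of $\mathrm{Reach}_\sigma$.

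### A.2 Multilevel estimates

Call a node $v$ *good* if

$$|E_j(v)-V(v)|\le2^{-j}\,\frac{r+1-\varphi(v)}r\quad\text{for all }1\le j\le J,$$

and *bad* otherwise.

**Lemma 2.** *Each node is bad with probability at most $\delta/w$.*

*Proof.* Let $f_p$ be the largest probability that a node of phase at least $p$ is bad, so that $f_{r+1}=0$. Put $\delta'=2\exp(-B/(18r^2J^2))$, and let $\varphi(v)=p$.

*Choice phase.* Consider the nodes reachable from $v$ inside the phase, together with the first nodes after it, ignoring moves to $\bot$. By (∗), there are at most $4Hw$ of them. By Hoeffding's inequality, each $\hat p_j(e)$ has error above $2^{-j}/(rH)$ with probability at most $\delta'$.

All estimates lie in $[0,1]$. A maximum does not increase the largest error, and a product adds the errors of its factors. If all these frequencies are accurate, the phase thus adds at most $2^{-j}/r$ to the error. So $v$ is bad with probability at most $4Hw(J\delta'+f_{p+1})$.

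*Chance phase.* The nodes $\mathrm{exit}(v,c)$ are independent and identically distributed, and $\mathbb E\,V(\mathrm{exit}(v,c))=V(v)$. They depend only on table entries of phase $p$. The estimates at later nodes depend only on entries of later phases.

Condition on the later entries. For a later node $x$, put $E'_i(x)=E_i(x)$ if $x$ is good or $i=0$, and $E'_i(x)=V(x)$ otherwise. Then $|E'_i-E'_{i-1}|\le3\cdot2^{-i}$.

Replace $E$ by $E'$ in (1). By Hoeffding's inequality, each inner average is within $2^{-j}/(rJ)$ of its mean, except with probability $\delta'$. The means telescope to $\mathbb E\,E'_j(\mathrm{exit}(v,1))$, which is within $2^{-j}(r-p)/r$ of $V(v)$.

The replacement changes nothing unless one of at most $B4^J$ sampled exits is bad. By independence, each is bad with unconditional probability at most $f_{p+1}$. So $v$ is bad with probability at most $J^2\delta'+B4^Jf_{p+1}$.

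In both cases $f_p\le\Lambda(\delta'+f_{p+1})$, where $\Lambda=4HwB4^J$. Thus $f_1\le r\Lambda^r\delta'$. Since $r\le2H$, we have $\log\Lambda=O(\log C_0+\log(Hw/(\varepsilon\delta)))$. For large $C_0$, this gives $f_1\le\delta/w$. ∎

The *roots* of a computation are the nodes at which $E_J$ is requested. For estimation, the root is $\imath$. For Algorithm 1, the roots are the choices at states of $\mathrm{Reach}_\sigma$, where $\sigma$ is the output.

**Lemma 3.** *Put $M=H^2B^r4^J$. At most $H(x+1)M(1+\ln M)^{r-1}$ entries are read, where $x=\alpha$ for estimation and $x=\beta$ for synthesis.*

*Proof.* A vector $\mathbf c=(c_1,\dots,c_r)$ of positive integers defines a resolution $\tau_{\mathbf c}$. It sends a pair $e$ of a chance phase to $X(e,c_{\varphi(e)})$, and a pair of a choice phase to its successor other than $\bot$.

We claim the following. Whenever $E_j(v)$ is called with $j\ge1$, there are $c_1,\dots,c_{\varphi(v)-1}$ with product at most $B^{\varphi(v)-1}4^{J-j}$ such that $v$ is reachable from a root under $\tau_{\mathbf c}$, whatever the remaining coordinates are.

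At a root, take all coordinates equal to $1$. A call from a choice phase keeps $j$ and follows an edge available under every $\tau_{\mathbf c}$. A call from a chance phase goes to $\mathrm{exit}(v,c)$ at level $i$ or $i-1$, where $c\le B4^{j-i}$, and we set $c_{\varphi(v)}=c$. In both cases, all other newly fixed coordinates are $1$. The claim follows by induction.

Suppose the call $E_j(v)$ itself reads $X(e,c)$. Then $\varphi(e)=\varphi(v)$ and $c\le H^2B4^j$. Set $c_{\varphi(v)}=c$ and all later coordinates to $1$. The entry is then $X(e,c_{\varphi(e)})$ for a vector $\mathbf c$ of product at most $M$ and a pair $e$ reachable from a root under $\tau_{\mathbf c}$.

By (∗), each vector accounts for at most $H(x+1)$ entries. The number of vectors is at most

$$\sum_{c_1,\dots,c_{r-1}\le M}\frac M{c_1\cdots c_{r-1}}\le M(1+\ln M)^{r-1}.\qquad∎$$

*Proof of Theorem 2.* For $w=k$, Lemma 2 shows that all $k$ choices are good with probability at least $1-\delta$. Every action used by $\sigma$ then satisfies $V(s,\sigma(s))\ge V(s)-2^{1-J}$. Over at most $H$ steps, the loss is at most $H2^{1-J}\le\varepsilon$. For estimation, apply Lemma 2 to $\imath$. The costs follow from Lemma 3 and $4^J\le16H^2/\varepsilon^2$. ∎

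### A.3 Embedded trees and bandits

The *rank* of a non-goal state is the largest number of pairs on a path from $\imath$ to it. It takes at most $H$ values and increases strictly along paths. An *embedded tree* is an out-tree in the node graph, rooted at $\imath$, whose leaves are choices at states of one common rank $t$. We call its leaves *arms*.

Give each inner pair a distribution on its children, and each arm a success probability. This defines a game in which the agent picks children at states and wins if the arm it reaches succeeds.

**Lemma 4.** *In a fallible topology, each such game is realized by an instantiation of the same value. Only the arms' transitions depend on the success probabilities, and each run meets at most one arm.*

*Proof.* Inner pairs use their given distributions. An arm moves to a fixed successor other than $\bot$ on success, and to $\bot$ otherwise. All other pairs at states of rank at most $t$ move to $\bot$. All pairs at states of higher rank move to a fixed successor other than $\bot$. A successful arm therefore leads surely to $\top$. Leaving the tree earlier gives neither reward nor information. ∎

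The next lemma is the standard bandit argument [2].

**Lemma 5.** *Let $\varepsilon\le1/40$ and $\gamma=10\varepsilon$, and consider $n$ arms that can be sampled directly.*

*(a) Compare the instance where all arms have probability $1/2$ with the one where arm $e$ is raised to $1/2+\gamma$. With at most $n/(200\gamma^2)$ samples, the distance between the views is at most $1/10$ on average over $e$.*

*(b) Partition the arms into contexts $x$ of sizes $n_x\ge2$, where context $x$ occurs with probability $n_x/n$. Then synthesis needs more than $n/(2000\gamma^2)$ samples.*

*Proof.* (a) The relative entropy from $\mathrm{Ber}(1/2)$ to $\mathrm{Ber}(1/2+\gamma)$ is at most $4\gamma^2$. For $N$ samples, the chain rule, Pinsker's inequality and concavity bound the average distance by $\sqrt{2\gamma^2N/n}$.

(b) Raise one uniformly random arm in each context, independently. Call $x$ *heavy* if it receives more than $n_x/(200\gamma^2)$ samples. Within the stated budget, the heavy contexts have total probability at most $1/10$.

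Apply (a) to context $x$, simulating the other contexts and stopping the agent before $x$ becomes heavy. The probability that $x$ is not heavy and the output plays its raised arm is at most $1/n_x+1/10\le6/10$. So the output plays a raised arm with overall probability at most $7/10$.

An $\varepsilon$-optimal strategy does so with probability at least $9/10$. A successful agent would therefore reach $81/100$, a contradiction. ∎

*Proof of Theorem 3.* Let $\tau$ attain $\alpha$. Some rank holds at least $\alpha/H$ of the choices reachable under $\tau$. Join them to $\imath$ by an out-tree that follows $\tau$. The agent can reach each arm surely, so raising one arm increases the value by $10\varepsilon$. Lemmas 4 and 5(a) give the first bound.

Let $\sigma,\tau$ attain $\beta$. Span $\mathrm{Reach}_\sigma$ by an out-tree that follows $\sigma$, and extend it along $\tau$ to $\mathrm{Reach}_\tau(\mathrm{Reach}_\sigma)$. The *context* of a state is the last state of $\mathrm{Reach}_\sigma$ on its tree path.

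Group the decision states by their own rank and the rank of their context. One group holds at least $\beta/H^2$ choices. Make these the arms, and keep only the paths to them.

The remaining contexts have equal rank, so none lies below another. Above them, every state has one child. From them downwards, every inner pair has one child. Each context has at least two arms. Choose transition probabilities proportional to the numbers of arms below the children. This realizes Lemma 5(b). ∎

*Proof of Proposition 1.* Take an embedded tree with at least $k/H$ arms, all of probability $1/2$, so that $V(\imath)=1/2$. Let both chance and a randomized strategy pick children in proportion to their numbers of arms. The arm reached is then uniform.

At least half of the arms are unsampled. Raising them to probability $1$ gives an instantiation of the interval MDP in which this strategy wins with probability at least $3/4$. ∎

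### A.4 Hiding the value from runs

Put $\ell=400+2r+2\lceil\log k\rceil$. We use abstract trees whose leaves are arms. At a *choice node* the agent picks a child, and at a *chance node* the child is uniformly random.

**Lemma 6.** *Every fallible topology realizes, as in Lemma 4, a tree with $n\ge k/(H\ell^{8r})$ arms and at most $r$ inner levels such that:*

- *the levels alternate between choice and chance, and the last is a choice level;*
- *nodes on one level have the same degree;*
- *every degree is at least $\ell^6$, except that the last may be $2$.*

*Proof.* Some combination of a rank and a phase $p$ holds decision states with at least $k/(Hr)$ choices. Take an embedded tree with these arms.

Contract each maximal connected set of inner nodes of equal phase. In a choice phase, the agent can steer to any child of the contracted node. In a chance phase, any distribution on its children can be realized. Insert nodes of degree $1$ so that the inner levels are the phases $1,\dots,p$. Level $p$ is a choice level with degrees at least $2$. Lemma 4 still applies after deleting subtrees.

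Process the levels from the bottom up. Group the nodes of the current level by $\lfloor\log(\text{degree})\rfloor$, keep the group with the most arms, and cut its degrees down to the corresponding power of two. Remove inner nodes left without children. Each level loses a factor of at most $2\log(2k)\le\ell$.

Next, cut every degree below $\ell^6$ to $1$, except on level $p$. Remove levels of degree $1$ and merge adjacent levels of the same kind. If the last degree is still below $\ell^6$, cut it to $2$. The total loss is at most $Hr\ell^{7r}\le H\ell^{8r}$. ∎

For $U$ uniform on $\{0,\dots,\ell-1\}$ and $b\in\{0,1\}$, define

$$Y_b=\sin^2\frac{(2U+b)\pi}{2\ell}.$$

Then $\Pr(Y_0=0)=1/\ell$, and $Y_1$ is never zero. Every nonzero value of either variable is at least $1/\ell^2$.

**Lemma 7.** *Draw $Y$ once, and toss $m$ times a coin whose bias depends on $Y$. The laws of the tosses for $Y=Y_0$ and $Y=Y_1$ have distance at most $2^{-\ell}$ if*

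*(a) the bias is $\lambda Y$ and $\lambda m\le1/4$, or*

*(b) the bias is $1/2-\gamma Y$ and $\gamma^2m\le1/16$.*

*Proof.* The variable $Y_b^j$ is a trigonometric polynomial of degree $j$ in $(2U+b)\pi/\ell$. For $j<\ell$, averaging over $U$ leaves only its constant term. So $\Delta_j=\mathbb EY_0^j-\mathbb EY_1^j$ vanishes for $j<\ell$, and always $|\Delta_j|\le1$.

(a) Expand the law of the tosses in powers of $Y$. The coefficient of $Y^j$ has $L_1$-norm at most $\binom mj(2\lambda)^j\le2^{-j}$. The distance is at most $\frac12\sum_{j\ge\ell}2^{-j}$.

(b) Encode the tosses as $z_i=\pm1$. Their density with respect to the uniform law is $\prod_i(1-2\gamma Yz_i)$. By orthogonality, the two averaged densities differ in squared $L_2$-norm by

$$\sum_{j\ge\ell}\binom mj(2\gamma)^{2j}\Delta_j^2\le\sum_{j\ge\ell}4^{-j}.$$

The distance is at most half the $L_2$-norm. ∎

Consider two finitely supported priors, *low* and *high*, on the arm probabilities of a tree. All arm probabilities will lie in $(0,1)$. We call the two priors

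- *$(q,\zeta)$-hidden* if the views of every agent with at most $q$ runs have distance at most $\zeta$;
- *strongly $g$-separated* if, for some number $v$, the tree's value is surely within $g/(8\ell)$ of $v$ under low, and of $v+g$ under high;
- *weakly $g$-separated* if the value surely lies in one interval of length $2g$ under both, and its mean under high exceeds that under low by at least $g/(2\ell)$.

**Lemma 8.** *Let a tree have $(q,\zeta)$-hidden priors, where $q\ge\ell$ is an integer and $\zeta\ge2^{-\ell}$.*

*(a) Suppose they are weakly $g$-separated. A chance node over $K\ge\ell^6$ copies has priors that are strongly $g'$-separated for some $g'\ge g/(2\ell)$, and $(\lfloor K/6\rfloor q,\,3K\zeta)$-hidden.*

*(b) Suppose they are strongly $g$-separated. A choice node over $A\ge4\ell^3$ copies has priors that are weakly $g$-separated and $(\lfloor A/(4\ell^3)\rfloor q,\,3A\zeta)$-hidden.*

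*(c) In the situation of (b), it also has priors that are strongly $g$-separated and $(\lfloor A/10\rfloor q,\,\zeta+1/10)$-hidden.*

*Proof.* (a) Draw all copies independently, either all from low or all from high. The number of runs entering a given copy is dominated by a binomial variable of mean at most $q/6$. It exceeds $q$ with probability at most $(e/6)^q\le2^{-\ell}$.

Stop the agent before any copy receives run number $q+1$. Now switch the copies from low to high one at a time. An agent for one copy can simulate all the others, so each switch costs at most $\zeta$. The unstopped views thus have distance at most $K(\zeta+2^{-\ell})$.

The new value is an average of $K$ independent values. By Hoeffding's inequality, it deviates from its mean by more than $g/(16\ell^2)$ with probability at most

$$2\exp\big(-K/(512\ell^4)\big)\le2^{-\ell}.$$

Condition each prior on this not happening. This gives strong separation, with $g'$ the difference of the original means. It adds at most $2\cdot2^{-\ell}$ to the distance, for a total of at most $3K\zeta$.

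For (b) and (c), each copy has a *type*, low or high, and is drawn from the prior of that type. We compare it with a *lazy copy*. A lazy copy answers its first $q$ runs from a low instance, whatever its type. If another run arrives, it looks up its type and redraws its instance from that type's prior, conditioned on its history. This is well defined, since every history has positive probability under both priors.

Replacing one copy by a lazy one changes any agent's view by at most $\zeta$. Indeed, until run $q+1$ arrives at that copy, the view is that of an agent with at most $q$ runs on it. Given the view up to then, the two continuations have the same law.

(b) Put $\lambda=\ell^3/A$. Draw $Y=Y_0$ for the new low prior and $Y=Y_1$ for the new high prior. Given $Y$, make each copy high independently with probability $\lambda Y$.

Up to $g/(8\ell)$, the value is $v+g$ if some copy is high, and $v$ otherwise. The probability that no copy is high is at least $1/\ell$ under low, and at most $\exp(-A\lambda/\ell^2)=e^{-\ell}$ under high. So the means differ by at least

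$$g(1/\ell-e^{-\ell})-g/(4\ell)\ge g/(2\ell).$$

Make all copies lazy, at a cost of $A\zeta$ for each prior. With $m=\lfloor A/(4\ell^3)\rfloor$, an agent making $mq$ runs causes at most $m$ types to be looked up. Given $Y$, these are independent tosses of bias $\lambda Y$, whichever copies the agent selects. Under both priors, the view is therefore the same randomized function of $m$ such tosses. By Lemma 7(a), the total distance is at most $2A\zeta+2^{-\ell}$.

(c) Under low, make all copies low. Under high, make one uniformly random copy high. Strong separation is inherited.

Make the high copy lazy, at cost $\zeta$. The two views can then be coupled to agree unless that copy receives more than $q$ runs in the all-low experiment. At most $A/10$ copies do so, and the random copy is independent of that experiment. ∎

*Proof of Theorem 4, lower bound.* We first show that, with the stated number of runs, no agent estimates the value within $2\varepsilon$ with probability $4/5$. Take the tree of Lemma 6. If it has one inner level, Lemma 5(a) applies. Otherwise put

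$$\gamma=8\varepsilon\ell^2(2\ell)^r,\qquad g_0=\gamma/\ell^2,\qquad q_0=\lfloor1/(16\gamma^2)\rfloor.$$

For large $C$, the assumption on $\varepsilon$ gives $\gamma\le1/(4\ell)$, and hence $q_0\ge\ell$.

A *fixed arm* has probability $1/2-g_0$. A *random arm* has probability $1/2-\gamma Y$, where $Y=Y_1$ under low and $Y=Y_0$ under high. It beats the fixed arm exactly when $Y=0$.

*The last level.* If its degree is $2$, use one fixed arm and one random arm. These priors are weakly $g_0$-separated. By Lemma 7(b), they are $(q_0,2^{-\ell})$-hidden.

If its degree is at least $\ell^6$, split the arms into as many blocks of size $\ell^2+1$ as possible, and delete the remainder. There are at least $4\ell^3$ blocks. Each has one fixed arm and $\ell^2$ independent random arms. Under high, condition on some random arm having $Y=0$, which fails with probability at most $e^{-\ell}$.

A block then has value exactly $1/2-g_0$ under low and $1/2$ under high. Switching one arm at a time shows that it is $(q_0,(\ell^2+1)2^{-\ell})$-hidden. Lemma 8(b) combines the blocks into weakly $g_0$-separated priors.

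*The other levels.* Going upwards, apply Lemma 8(a) at chance levels and Lemma 8(b) at choice levels. If the root is a choice node, use Lemma 8(c) there. The final priors have three properties.

- They are strongly $g$-separated with $g\ge g_0/(2\ell)^r=8\varepsilon$.
- Their distance bound is at most $1/10+3^rn2^{-\ell}\le1/5$.
- Their number of runs is $q\ge q_0n/\ell^{O(r)}\ge k/(H\ell^{O(r)}\varepsilon^2)$, because each level multiplies it by its degree divided by $\ell^{O(1)}$.

Every high value exceeds every low value by more than $4\varepsilon$. An estimate within $2\varepsilon$ with probability $4/5$ would thus force a distance of at least $3/5$. So it needs more than $q$ runs.

Now suppose synthesis takes $N$ runs. Evaluating its output with $\lceil2/\varepsilon^2\rceil$ further runs gives such an estimate, by Hoeffding's inequality. Also $N=\Omega(1/\varepsilon^2)$, by Lemmas 4 and 5(b) for a single decision state. Hence $N$ obeys the same bound up to a constant factor. Finally, $\ell\le(2r\log k)^{O(1)}$. ∎

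*Proof of Theorem 4, upper bound.* We use Theorem 1 of [10]. It concerns episodic MDPs with $S$ states, $A$ actions, horizon $H'$, step-dependent transitions and rewards in $[0,1]$. With probability $1-p$, its algorithm has regret $O\big(\sqrt{H'^5SAN\log(SAH'N/p)}\big)$ over $N$ episodes.

Skip the states with a single action, and replace each decision state by a balanced binary tree over its actions. With a start state and the goals, this gives $S\le k+3$ and $A=2$. Let a decision state of rank $t$ wait until step $t\lceil\log k\rceil+2$. Pay reward $1$ in $\top$ at the last step $H'=H\lceil\log k\rceil+2$.

One run simulates one episode, and each deterministic policy gives a strategy of the same value. After $k(H\log(k/\varepsilon))^{O(1)}/\varepsilon^2$ episodes, the average regret is at most $\varepsilon/100$ with probability $0.99$. By Markov's inequality, the policy of a random episode is $\varepsilon/2$-optimal with probability at least $0.97$. Another $O(1/\varepsilon^2)$ runs estimate its value within $\varepsilon/2$ with probability $0.99$. ∎

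### A.5 Logarithmic savings with runs

*Proof of Proposition 2.* A pair of level $0$ has successors $\top$ and $\bot$. A pair of level $i\ge1$ has successor $\bot$ and $K$ successor states of its own, each with $K$ actions of level $i-1$. The initial state has one action, of level $h$. Then $k=\Theta(K^{2h})$. Below, $K$ is large and constants may depend on $h$ and $c$.

*Estimating a maximum from a subsample.* Put

$$\eta=\varepsilon/(4h),\qquad\rho=2\ln(1/\eta),\qquad\theta=8\rho/\ln K,\qquad t=(1-\theta)/\theta\ge1.$$

Let $L$ be Poisson with mean $\rho$. We use the smoothed Good–Toulmin weights [19], $u(i)=(-t)^i\Pr(L\ge i)$. They satisfy $u(0)=1$ and $|u(i)|\le\mathbb E\,t^L\le K^{1/8}$. For $j\ge1$,

$$\mathbb E\,u(\mathrm{Bin}(j,\theta))=(1-\theta)^j\,\mathbb E\Big[(-1)^L\binom{j-1}L\Big]=(1-\theta)^je^{-\rho}\mathcal L_{j-1}(\rho),$$

where $\mathcal L_m$ is the Laguerre polynomial. The classical bound $|\mathcal L_m(\rho)|\le e^{\rho/2}$ for $\rho\ge0$ shows that this has absolute value at most $\eta$.

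Given numbers $z_a\in[0,1]$, keep each independently with probability $\theta$. Then

$$\int_0^1\Big(1-u\big(\#\{\text{kept }a:z_a>y\}\big)\Big)\,dy\tag{2}$$

has mean within $\eta$ of $\max_az_a$, and absolute value at most $2K^{1/8}$.

*The procedure.* At level $0$, output the empirical success frequency. At a pair of level $i\ge1$, keep each action of each successor state independently with probability $\theta$.

Deal the runs arriving at a successor $s$ alternately to two cycles. The first goes through all $K$ actions. The second goes through $\lceil2\theta K\rceil$ slots holding the kept actions, and wastes runs on empty slots. The slots overflow with probability at most $e^{-\theta K/3}$. Every position runs its own copy of the procedure of level $i-1$. If $s$ receives $n_s$ runs, a copy in a cycle of length $m$ is evaluated on its first $\lfloor n_s/(2m)\rfloor$ runs. With no runs, it outputs $0$.

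After $n$ runs through the pair, call $s$ *heavy* if $n_s>n/\sqrt K$. Estimate a heavy state by the maximum in its first cycle, and any other state by (2) applied to its second cycle. Output the sum of these estimates with weights $n_s/n$, clipped to $[0,1]$.

*The error.* We show that the error at level $i$ is at most $\sqrt{D_i/n}+2i\eta$, where $D_0=\Theta(\log K)$ and $D_i=O(\theta K^2)D_{i-1}$. At level $0$, this is Hoeffding's inequality.

For the analysis, also give each unkept action a second-cycle estimate, from the same number of imaginary runs. Given the counts $n_s$, all these estimates are independent of which actions are kept. There are three sources of error.

- The empirical weights, applied to the true values, contribute at most $\sqrt{D_0/n}$.
- An estimate in a cycle of length $m$ has error at most $\sqrt{4mD_{i-1}/n_s}+2(i-1)\eta$. There are at most $\sqrt K$ heavy states and $K$ others. By Cauchy–Schwarz, the weighted sum of these errors is at most
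$$\sqrt{4K^{3/2}D_{i-1}/n}+\sqrt{4\lceil2\theta K\rceil KD_{i-1}/n}+2(i-1)\eta.$$
- The use of (2) contributes a bias of at most $\eta$. The squared weights of the non-heavy states sum to at most $K^{-1/2}$. So the fluctuation exceeds $\eta$ with probability at most $2\exp(-\eta^2K^{1/4}/8)$.

Since $K^{3/2}\le\theta K^2$, this proves the recursion. There are $K^{O(1)}$ real and imaginary copies. Each is evaluated at one run count, which is determined by its ancestors. For a large enough constant in $D_0$, a union bound makes the total failure probability $o(1)$.

Thus $\lceil4D_h/\varepsilon^2\rceil$ runs give error at most $\varepsilon$. As $\theta=O(\log\log k/\log k)$, we have $D_h=k(\log k)^{1-h+o(1)}$. ∎
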